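# Beyond the Genie-Aided KF: Exact Asymptotic Tracking Error with Gaussian Matrices and Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman filtered compressive sensing (KF-CS) is known to approach the genie-aided Kalman filter (KF) when a sparse Gaussian random walk is measured in bounded noise. We determine how far this error can be lowered. We take a Gaussian measurement matrix, fixed over time, and i.i.d. noise with any log-concave density. The support size $S$ and the number of measurements per nonzero, $n/S$, tend to infinity, and the signal changes slowly. Away from support changes, the least squared error attainable causally with high probability is then $(1+o(1))Sp_*$, where $p_*$ is given by a scalar minimization. The lower bound holds even if the support is known, and the noise may have infinite Fisher information. For noise uniform on $[-c,c]$ and increment variance $q\ll c^2S/n$, we get $p_*\approx0.956\,(c^2q^2S/n)^{1/3}$. The optimal error is then a vanishing fraction of the genie-aided KF error.

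## I. Introduction

Suppose that a sequence of sparse vectors must be estimated causally from $n$ noisy linear measurements per frame. The support changes occasionally, and each of the $S$ nonzero coefficients follows a Gaussian random walk with increment variance $q$. Vaswani [1] proved that, when the noise is bounded and support additions are far enough apart, KF-CS comes close to the genie-aided KF, which is told the support. Support-aware Kalman estimators have remained a standard benchmark, e.g. in [2]. See [3] for a review of the area.

Bounded noise is not Gaussian, however. As [1] notes, the genie-aided KF is then only guaranteed to be the best linear estimator. *Our goal* is to find the error of the best estimator, including its constant.

In this work we do so for Gaussian matrices and all log-concave noise densities, in the limit $S\to\infty$, $\rho:=S/n\to0$, with slow signal change (Assumption 1). Let $\Psi(v)$ be the mutual information between a Gaussian scalar of variance $v$ and one noisy observation of it. Once the support has been constant for long enough, the optimal squared error per coefficient is, in probability, asymptotic to the solution $p_*$ of

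$$\Psi(\rho p_*)=\min_{s>0}\Big[\Psi(\rho s)+\frac{\rho q}{8s}\Big].\tag{1}$$

For Gaussian noise, (1) returns the KF error. For uniform or truncated Gaussian noise, it gives an error of smaller order. Under the support detection conditions of [1], this error is attained without a genie.

The closest rigorous work on filtering is that of Goggin [4] and of Banerjee and Gurvich [5], who pass the observations through the score function before a KF. This needs finite Fisher information, which uniform and truncated Gaussian noise lack. For a static signal in uniform noise, rates faster than those of linear estimation appear in [6]–[8]. Related rates for estimating a boundary curve appear in [9]. Exact errors for static generalized linear models are proved in [10]. A statistical mechanics calculation in [11] gives a cube-root law for on-line learning of a drifting perceptron. We know of no earlier exact expression for the optimal causal error of our model when the Fisher information is infinite.

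Our proof borrows the adaptive interpolation idea of [10], [12], and their route from concentration of the free energy to concentration of the error. It also uses the projection argument of [13] and the square-root likelihood of [14]. Lemma 4 is an analogue of Duncan's theorem [15].

Sec. II gives the signal model and the estimator. Sec. III analyzes one measurement row. The main result is in Sec. IV, examples are in Sec. V, and Sec. VI concludes. Proofs are in the Appendix.

### A. Notation and Problem Definition

A prime on a vector or matrix denotes transpose, $\|\cdot\|$ is the Euclidean or spectral norm, and $A_N$ contains the columns of $A$ indexed by $N$. We write $G$ for a standard Gaussian scalar, $\Phi$ for its distribution function, and $\varphi$ for the standard Gaussian density in any dimension. $W_2$ is the quadratic Wasserstein distance. Logarithms are natural, and $C$ denotes absolute constants.

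The signal $x_t\in\mathbb R^m$ has support $N_t$, and we observe

$$y_t=Ax_t+w_t\in\mathbb R^n.\tag{2}$$

The known matrix $A$ has i.i.d. $\mathcal N(0,1/n)$ entries and is the same at all times. Remark 1 treats unit norm columns. The noise entries are i.i.d. copies of a scalar $w$ with log-concave density $f$, mean zero and variance $\sigma^2$. The matrix, signal and noise are independent, and probabilities are over all three.

**Definition 1 (Define $\Psi$, $p_*$, $\tau$).** Let $\Psi(v):=I(G;\sqrt v\,G+w)$. Let $p_*$ solve (1), and let $\tau:=p_*/q$.

We use the following standard facts.

- **F1** [16], [17]. Marginals of log-concave functions are log-concave. The law $\mathcal N(\mu,\Sigma)$, reweighted by a log-concave function, has covariance at most $\Sigma$. A centered log-concave scalar $Z$ has $\mathbb EZ^8\le C(\mathbb EZ^2)^4$.
- **F2** [18]. With $J$ denoting Fisher information, $\Psi(v)=\frac12\int_0^vJ(w+\sqrt u\,G)\,du$. The integrand is positive, continuous and nonincreasing, and tends to $J(w)\le\infty$ as $u\downarrow0$. Thus $\Psi$ is concave and strictly increasing. It is also unbounded, so $p_*$ is well defined.
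- **F3** [19], [20]. Let the data $\mathcal D$ on $X=(x_t)_t$ include $\sqrt{\lambda_t}\,x_t+g_t$, with independent standard Gaussian vectors $g_t$. Put $E_t=\mathbb E\operatorname{tr}\operatorname{Cov}(x_t|\mathcal D)$. Then $\partial I(X;\mathcal D)/\partial\lambda_t=E_t/2$ and $\partial E_t/\partial\lambda_u=-\mathbb E\|\operatorname{Cov}(x_t,x_u|\mathcal D)\|_F^2$.
- **F4** (Efron–Stein and Gaussian Poincaré inequalities [21]). Let $U$ be a function of a standard Gaussian vector $\xi$ and of further independent blocks. If $U_{-k}$ does not depend on block $k$, then $\operatorname{Var}U\le\mathbb E\|\nabla_\xi U\|^2+\sum_k\mathbb E(U-U_{-k})^2$.

## II. Sliding Window Estimation

### A. Signal Model

We use the model of the stability theorem in [1].

**Signal Model 1.** The supports are deterministic and have size at most $S_{\max}$. At finitely many times $t_j=1+jd$, $S_a$ indices are added, and none is ever removed. After the last addition, set $t_{j+1}=\infty$. The initial coefficients are Gaussian, and new ones start from zero. On $N_t$, the increments $x_t-x_{t-1}$ have i.i.d. $\mathcal N(0,q)$ entries, independent of the past.

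We study a time $t$ with support $N$ of size $S$. All limits are along a sequence of problems in which every parameter, including $t$ and $f$, may vary.

**Assumption 1.** $S\to\infty$, $\rho=S/n\to0$, and $\Psi(\rho q)/\rho\to0$.

The last condition expresses slow signal change: one frame says little about one increment of a coefficient. No other relation among the rates is needed.

### B. The window estimator

The estimator takes a support $N$ and has parameters $\beta\in(0,1/2)$, $L\ge2$ and $T_0\le\lceil L\tau\rceil$. These are chosen in Appendix F. Let $t_*=t-T_0$. Call the first $\lceil\beta n\rceil$ rows of $A_N$ the pilot rows, and the others the main rows.

1. *Pilot.* Take the outputs of the pilot rows in the $\lceil2\tau\rceil$ frames ending at $t_*$. Give the path over these frames the random walk prior, with Lebesgue measure for its starting point. Reweight this prior by the square root of the likelihood, draw one path, and compute its time average.
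2. *Randomization.* Add an independent $\mathcal N(0,Lp_*I_S)$ vector. Call the result $\mu$.
3. *Conditional mean.* Output the conditional mean of $x_t$ given the outputs of the main rows in frames $t_*+1,\dots,t$, computed as if $(x_{t_*})_N\sim\mathcal N(\mu,Lp_*I_S)$.

The estimator reads at most $W:=\lceil L\tau\rceil+\lceil2\tau\rceil$ frames. It commutes with shifts of the signal, so the growing power of the random walk does not affect its error.

## III. Analyzing One Measurement Row

Since the Fisher information may be infinite, we measure the effect of a small shift by

$$b(u):=-\log\int\sqrt{f(y)f(y-u)}\,dy.$$

This function is even, vanishes at zero, and is convex by F1. Lemma 1 shows that it controls the information in one measurement, uniformly over $f$.

**Lemma 1.** Let $Z$ be independent of $w$, with a log-concave density and standard deviation $\varsigma$. For $\gamma>0$, let $Y=\gamma Z+w$ have density $P$. Put
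$$i=\log\frac{f(w)}{P(Y)},\qquad\mathcal I(Z)=\mathbb E\,i=I(Z;Y),\qquad B=b(\gamma)(\varsigma+\varsigma^2).$$

1. $\mathcal I(Z)\le CB$, $\ \mathbb E\,i^2\le CB$, and $\ \mathbb E(\mathbb E[i|Z])^2\le CB^2$.
2. Suppose two such variables $Z,\tilde Z$ have bounded variances and $W_2(Z,\tilde Z)\to0$. Then $\mathcal I(Z)-\mathcal I(\tilde Z)=o(b(\gamma))$, uniformly in $f$ and $\gamma$.
3. If $\Psi(\gamma^2)\le1/C$, then $b(\gamma)\le C\Psi(\gamma^2)$.

Now restrict the signal to $N$ and divide it by $\sqrt{p_*}$. Its increments become $\mathcal N(0,I_S/\tau)$, and row $k$ of (2) becomes

$$y_{t,k}=\gamma\,a_k'x_t/\sqrt S+w_{t,k},\qquad a_k\sim\mathcal N(0,I_S),\quad\gamma:=\sqrt{\rho p_*}.\tag{3}$$

With $\psi(s):=(\tau/\rho)\Psi(\gamma^2s)$, equation (1) reads

$$\psi(1)=\min_{s>0}\,[\psi(s)+1/(8s)].\tag{4}$$

**Corollary 1.** Under Assumption 1, $\tau\to\infty$ and $\Psi(\gamma^2)\to0$. There is an absolute constant $K\ge2$ such that, eventually,

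$$\tfrac18\le\psi(1)\le\tfrac K4,\qquad\psi(s)\le C(\sqrt s+s),\qquad\frac{\rho}{C\tau}\le b(\gamma)\le\frac{C\rho}{\tau},\tag{5}$$

$$|\psi(1\pm\varepsilon)-\psi(1)|\ge\varepsilon/(8K)\quad\text{for }0<\varepsilon\le1.\tag{6}$$

Both results are proved in Appendix A. We next work on a finite time window.

**Definition 2 (Window problem).** Fix $L\ge2$ and $v\in[0,L]$, and let $T=\lceil L\tau\rceil$. Let $X=(x_0,\dots,x_T)$ be the rescaled walk with $x_0\sim\mathcal N(0,vI_S)$. A *data set* $\mathcal D$ consists of

- at most $n$ rows $a_k$, with their outputs (3) from time 1 up to a common time, and
- side observations $\sqrt{\lambda_t}\,x_t+g_t$ as in F3, with deterministic $\lambda_t\ge0$ and $\sum_{t=1}^T\lambda_t\le2L^2$.

Write $e_t=x_t-\mathbb E[x_t|\mathcal D]$ and $s_t=\mathbb E\|e_t\|^2/S$.

The side observations are only a proof device. In the window problem, $O(\cdot)$ and $o(\cdot)$ may depend on $L$, but are uniform over $v$, $\mathcal D$ and $1\le t\le T$. Assumption 1 is in force in Lemmas 2–5. By F1, every posterior is log-concave, and

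$$\operatorname{Cov}(x_t|\mathcal D)\le3L\,I_S,\qquad\|\operatorname{Cov}(x_t,x_u|\mathcal D)\|\le3L.\tag{7}$$

Lemma 2 says that the error concentrates. Lemma 3 says that a new row sees this error as a Gaussian scalar, even though the row is reused in every frame. They are proved in Appendices B and C.

**Lemma 2.** $\mathbb E\,\big|\,\|e_t\|^2/S-s_t\big|=O(S^{-1/4})$.

**Lemma 3.** Let $a$ be a new row, not in $\mathcal D$, with scalar outputs $y_1,\dots,y_T$. Then $I(X;y_t|\mathcal D,a)$ and $I(X;y_t|\mathcal D,a,y_1,\dots,y_{t-1})$ both equal $(\rho/\tau)(\psi(s_t)+o(1))$.

## IV. The Optimal Tracking Error

Let $\mathcal M(k,\lambda)=I(X;\mathcal D)$, where $\mathcal D$ has $k$ rows observed up to time $T$ and side observations of strengths $\lambda$. We compute this information in two ways. Adding the outputs frame by frame relates it to the filtering errors. Exchanging whole rows for side observations gives its value. Equating the two yields (4).

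### A. The Optimality Result

Let $p_t(k)$ be the value of $s_t$ when $k$ rows are observed up to time $t$, with no side observations. This is the optimal filtering error per coefficient in the window problem.

**Lemma 4.** For $k\le n$,
$$\frac{\mathcal M(k,0)}S=\frac{k}{n\tau}\sum_{t=1}^T\psi(p_t(k))+o(1).$$

**Lemma 5.** If $L$ exceeds an absolute constant, then
$$\Big|\frac{\mathcal M(n,0)}S-L\psi(1)\Big|\le C\log L+o(1).$$

The proofs are in Appendices D and E. Together, the lemmas show that the time average of $\psi(p_t(n))$ is close to $\psi(1)$ for large $L$. This leads to the main result, which we state in the original units.

**Theorem 1 (Optimal tracking error).** Assume Signal Model 1, observation model (2) and Assumption 1. For every $\varepsilon\in(0,1)$ there is a constant $L=L(\varepsilon)$ with the following property. Let $W=\lceil L\tau\rceil+\lceil2\tau\rceil$, and let $t$ be any time with $N_{t-W}=\dots=N_t=N$. Then

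1. *(lower bound)* every estimator $\hat x_t$ based on $A$, $y_0,\dots,y_t$ and the true supports, possibly randomized, satisfies
$$\Pr\big(\|x_t-\hat x_t\|^2\ge(1-\varepsilon)Sp_*\big)\to1;$$
2. *(achievability)* the window estimator with support $N$ and suitable $\beta,T_0$ satisfies
$$\Pr\big(\|x_t-\hat x_t\|^2\le(1+\varepsilon)Sp_*\big)\to1.$$

The proof is in Appendix F.

**Remark 1.** Theorem 1 also holds when the columns of $A$ are scaled to unit norm, as in [1]. The estimator then needs a small preprocessing step, given at the end of Appendix F.

To remove the genie, we use a result from [1, Lemma 1 and proof of Theorem 1]. Its conditions are as follows.

- $A$ has unit norm columns, and its restricted isometry and orthogonality constants satisfy $\delta_{2S_{\max}}+\theta_{S_{\max},2S_{\max}}<1$.
- $\|w_t\|_\infty\le\lambda_{\rm DS}/\|A\|_1$, where $\lambda_{\rm DS}$ is the Dantzig selector parameter and $\|A\|_1$ is the induced 1-norm.
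- KF-CS starts from $\hat N_0=N_0$, makes no deletions, and uses the threshold $\sqrt{B_*}$. Here $B_*=C_1(S_{\max})S_{\max}\lambda_{\rm DS}^2$ is the Dantzig selector error bound used in [1].
- $d>\tau_{\det}:=\lceil4B_*/(qz^2)\rceil-1$, where $2\Phi(-z)=(1-\epsilon_0)^{1/S_a}$ and $\epsilon_0\in(0,1)$.

The conclusion is that, with probability at least $(1-\epsilon_0)^{j+1}$, $\hat N_t=N_t$ for all $t\in[t_j+\tau_{\det},t_{j+1}-1]$. A union bound gives the following.

**Corollary 2 (Unknown support).** In the setting of Remark 1, suppose these conditions hold with probability tending to one over $A$. Run the window estimator on the KF-CS support estimate $\hat N_t$. Then, for each $t\in[t_j+\max(\tau_{\det},W),\,t_{j+1}-1]$,
$$\Pr\big(\|x_t-\hat x_t\|^2\le(1+\varepsilon)Sp_*\big)\ge(1-\epsilon_0)^{j+1}-o(1).$$

### B. Discussion

In the regime of Assumption 1, the genie-aided KF error in the guarantee of [1] can therefore be replaced by $Sp_*$, and by nothing smaller. Only the estimate of the nonzero values has to change.

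The lower bound in probability implies the same bound on mean squared error. Achievability is proved in probability at each time, which is also the form of the error guarantee in [1].

The result has three limitations. The matrix is Gaussian. Nothing is claimed about the frames just after an addition. The estimator stores $O(\tau)$ frames, so it is not recursive in the sense of [1], and we make no claim about its running time.

## V. Examples

Fix $f$. By concavity of $\Psi$, Assumption 1 then forces $q\to0$. Along a singular direction of $A_N$ with singular value $\ell$, the steady-state error variance $P$ of the genie-aided KF solves $P(P+q)=q\sigma^2/\ell^2$. All singular values tend to one in probability, so the steady-state mean squared error of this filter is $(1+o(1))S\sigma\sqrt q$.

**Corollary 3.** Let $f$ be a fixed log-concave density, and let Assumption 1 hold.

1. $p_*/(\sigma\sqrt q)\to(\sigma^2J(w))^{-1/2}$, where the limit is zero if $J(w)=\infty$.
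2. Suppose $f$ vanishes outside $[-c,c]$ and is positive and twice continuously differentiable on this closed interval. Then the slow change condition is equivalent to $qn/S\to0$, and
$$p_*\sim\Big(\frac{27}{32\,\kappa\,[f(-c)+f(c)]}\Big)^{2/3}\Big(\frac{q^2S}{n}\Big)^{1/3},\qquad\kappa:=-\int_{\mathbb R}\Phi\log\Phi\approx0.9032.$$

The proof is in Appendix G. Since $\sigma^2J(w)>1$ unless $w$ is Gaussian, the genie-aided KF is asymptotically suboptimal for every fixed bounded log-concave noise. For finite $J(w)$, item 1 agrees with the Fisher information correction of [4], [5].

Item 2 covers truncated Gaussian noise, and also uniform noise, which is used in the comparison experiments of [1]. In the uniform case, with $r=q/\sigma^2$,

$$p_*\approx0.956\,(c^2q^2S/n)^{1/3},\qquad\frac{p_*}{\sigma\sqrt q}\approx1.378\,r^{1/6}(S/n)^{1/3}.$$

The parameter values simulated in [1] lie outside this asymptotic regime.

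A natural guess for the optimal error comes from treating the prediction error as Gaussian, in the spirit of [11], [22]. One replaces $1/\sigma^2$ in the Riccati equation by the Fisher information $2\Psi'(\rho p)$ of the residual, and solves $2p^2\Psi'(\rho p)=q$. This guess is asymptotically right when $J(w)<\infty$. In the setting of item 2 it is wrong: the true optimum is smaller by the factor $(27/32)^{2/3}\approx0.893$.

## VI. Conclusions and Future Work

For Gaussian matrices and log-concave noise, under Assumption 1, equation (1) gives the exact limit to which the steady-state guarantee of KF-CS can be improved. When the noise density jumps at its endpoints as in Corollary 3, the improvement is by an unbounded factor.

Two questions remain open. One is whether an estimator that keeps only its previous estimate can attain $p_*$. The other is the value of the optimal error when $S/n$ stays bounded away from zero, where the repeated use of each row is no longer negligible.

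## Appendix

### A. Proof of Lemma 1 and Corollary 1

Let $H(P,Q)=\|\sqrt P-\sqrt Q\|_{L^2}$ and $f_z=f(\cdot-\gamma z)$. Then $H^2(f_z,f_{z+u})=2(1-e^{-b(\gamma u)})$. Convexity of $b$ for $|u|\le1$, and the triangle inequality over $\lceil|u|\rceil$ steps otherwise, give

$$H^2(f_z,f_{z+u})\le8b(\gamma)(|u|+u^2).\tag{8}$$

*Item 1.* Center $Z$. Split the line into $2^j$ intervals of equal $Z$-probability. Let $P_j$ be the density of $Y$ given the interval containing $Z$. Then $P_0=P$ and $P_{j+1}\le2P_j$. Let $D_j$ be $Z$ minus a conditionally independent copy from the same interval.

Clip both copies at $\pm R$, with $R=2^{j/8}\varsigma$. The clipped intervals have total length at most $2R$, so the clipped difference has fourth moment at most $2^{-j}(2R)^4$. Each clipping error has fourth moment at most $\mathbb EZ^8/R^4$. By F1, $\|D_j\|_{L^4}\le C\varsigma2^{-j/8}$.

Put $\eta_j=H(f_Z,P_j)$ and $\bar\eta_l=\sum_{j\ge l}\eta_j$. By (8) and convexity of $H^2$, we have $\eta_j^2\le8b(\gamma)\,\mathbb E[|D_j|+D_j^2\,|Z]$. Hence

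$$\|\bar\eta_l\|_{L^4}^2\le CB\,2^{-l/8}.\tag{9}$$

In particular, for almost every $Z$, $P_j\to f_Z$ almost everywhere.

Let $i_l=\log(f_Z(Y)/P_l(Y))$. For $0\le x\le2$ we have $\log_+x\le\min(1,2|\sqrt x-1|)$, so
$$\big\|\sqrt{f_Z}\,\log_+(P_{j+1}/P_j)\big\|_{L^2}\le\eta_j+2H(P_{j+1},P_j)\le3(\eta_j+\eta_{j+1}).$$
Summing over $j\ge l$ gives $\mathbb E[(i_l)_+^2|Z]\le36\bar\eta_l^2$.

Next, $U=e^{-i_l/2}$ satisfies $2\mathbb E[1-U|Z]=\eta_l^2$ and $\mathbb E[(U-1)^2|Z]\le\eta_l^2$. Pointwise,
$$(i_l)_-\le2|U-1|,\qquad i_l\le2(1-U)+(i_l)_+^2+(U-1)^2.$$
Thus $\mathbb E[i_l^2|Z]\le C\bar\eta_l^2$ and $0\le\mathbb E[i_l|Z]\le C\bar\eta_l^2$. Taking $l=0$ and using (9) proves item 1.

*Item 2.* We have just shown that $0\le\mathbb E\,i_l\le CB2^{-l/8}$. It therefore suffices to prove the claim for $\mathcal I(Z)-\mathbb E\,i_l$, with $l$ fixed.

Let $r(y)\in\mathbb R_+^{2^l}$ list the square roots of the $2^l$ conditional densities of $Y$. Then $\mathcal I(Z)-\mathbb E\,i_l=\int\phi(r(y))\,dy$, where
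$$\phi(r)=2^{-l}\sum_kr_k^2\log\frac{2^lr_k^2}{\|r\|^2},\qquad\partial_k\phi=2^{1-l}r_k\log\frac{2^lr_k^2}{\|r\|^2}.$$
The gradient is continuous and homogeneous of degree one. It vanishes on the diagonal and is smooth near its nonzero points. Hence $\|\nabla\phi(r)\|\le C_l\operatorname{dist}(r)$, where $\operatorname{dist}$ is the distance to the diagonal and $C_l$ depends only on $l$. If $\tilde r$ corresponds to $\tilde Z$, it follows that
$$|\phi(r)-\phi(\tilde r)|\le C_l\|r-\tilde r\|\,(\operatorname{dist}(r)+\operatorname{dist}(\tilde r)).$$

By (8), the integrals of $\operatorname{dist}(r)^2$ and $\operatorname{dist}(\tilde r)^2$ are $O(b(\gamma))$. Under the quantile coupling, $Z$ and $\tilde Z$ fall in intervals with the same index. So (8) and joint convexity of $H^2$ give $\int\|r-\tilde r\|^2\le C_lb(\gamma)(W_2+W_2^2)$. Cauchy–Schwarz completes the proof.

*Item 3.* Let $Z,\tilde Z$ be independent standard Gaussians. Relative entropy dominates $H^2$, so
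$$\Psi(\gamma^2)\ge\mathbb EH^2(f_Z,P)\ge\tfrac14\mathbb EH^2(f_Z,f_{\tilde Z})\ge\tfrac12\Pr(|Z-\tilde Z|\ge1)\,(1-e^{-b(\gamma)}).$$
This implies item 3.

*Corollary 1.* A minimizer in (4) is less than one, so $\psi(1)\ge1/8$. By concavity, $\psi(1)\le\tau\max(1,\tau)\Psi(\rho q)/\rho$. Hence $\tau\to\infty$. Taking $s=q$ in (1) shows that $\Psi(\gamma^2)\to0$.

When $\Psi(v)$ is small, items 1 and 3 give $\Psi(v/K)\le CK^{-1/2}\Psi(v)$. Fix $K$ so that this is at most $\Psi(v)/2$. Then eventually $\psi(1/K)\le\psi(1)/2$ and $\psi(K)\ge2\psi(1)$.

The first inequality and (4) give $\psi(1)\le K/4$. The second shows that the chord of $\psi$ over $[1,K]$ has slope at least $1/(8K)$, and (6) follows by concavity. The rest of (5) follows from items 1 and 3. ∎

### B. Proof of Lemma 2

Let $\imath$ be the logarithm of the density of the posterior with respect to the prior, evaluated at the true path $X$. We first show that

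$$\mathbb E\,\imath=I(X;\mathcal D)=O(S),\qquad\operatorname{Var}\imath=O(S).\tag{10}$$

Let $\imath_{-k}$ be the same quantity without row $k$. Then $\imath-\imath_{-k}=\sum_ti^{(t)}$. Here $i^{(t)}$ is the variable $i$ of Lemma 1 for $Z=a_k'x_t/\sqrt S$, conditioned on $a_k$, the other data, and the earlier outputs of row $k$. This conditional law is log-concave, with variance at most $3L\|a_k\|^2/S$. By Lemma 1 and (5), one row therefore carries information $O(Tb(\gamma))=O(\rho)$. The side observations carry $O(S)$ by F3 and (7). This proves the first part of (10).

Let $d_t$ be the conditional mean of $i^{(t)}$ when $X$ is also given. It is the variable $\mathbb E[i|Z]$ of Lemma 1, and the $i^{(t)}-d_t$ are martingale differences. Hence
$$\mathbb E(\imath-\imath_{-k})^2\le2\sum_t\mathbb E(i^{(t)})^2+2T\sum_t\mathbb Ed_t^2=O(\rho+\rho^2).$$

Write $X$ as a linear function of a standard Gaussian vector $\xi$. Then
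$$\imath=-\log\int\varphi(\xi+u)\,\ell(u)\,du,$$
where $\ell(u)$ is the likelihood ratio of $\xi+u$ to $\xi$. This ratio depends only on $u$, the rows and the noises. So $\nabla_\xi\imath=\mathbb E[\xi|\mathcal D]$ and $\nabla_{g_t}\imath=\sqrt{\lambda_t}\,e_t$.

The relative entropy of a law with respect to the standard Gaussian is at least half the squared norm of its mean. Thus $\mathbb E\|\nabla_\xi\imath\|^2\le2I(X;\mathcal D)$. Also $\sum_t\lambda_t\mathbb E\|e_t\|^2=O(S)$. Apply F4, with each row and its noises as one block, to get the second part of (10).

Now add one more observation $\zeta=\sqrt\delta\,x_t+g$, with $\delta=S^{-1/4}$. The new quantity $\imath^+$ satisfies (10) by the same proof. Put $\Lambda=p(\zeta|\mathcal D)/\varphi(\zeta-\sqrt\delta\,\mathbb E[x_t|\mathcal D])$. Then
$$\imath^+-\imath=\log\frac{\varphi(g)}{p(\zeta|\mathcal D)}=\frac\delta2\|e_t\|^2+\sqrt\delta\,g'e_t-\log\Lambda.$$
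By F3 and (7), the left side has mean $\delta Ss_t/2+O(S\delta^2)$. So $\mathbb E\log\Lambda=O(\sqrt S)$. Since $\mathbb E[1/\Lambda]=1$ and $|\log\Lambda|\le\log\Lambda+2/\Lambda$, also $\mathbb E|\log\Lambda|=O(\sqrt S)$.

Finally, $\mathbb E|g'e_t|=O(\sqrt S)$. Centering the identity and using (10) gives $\delta\,\mathbb E|\|e_t\|^2-Ss_t|=O(\sqrt S)$. ∎

### C. Proof of Lemma 3

It suffices to consider sequences of data sets and times along which $s_t$ converges, say to $s$. Let $\nu$ be the law of $a'e_t/\sqrt S$ given $(\mathcal D,a)$. Let $\tilde\nu$ be its law given also $y_1,\dots,y_{t-1}$. The two informations in the lemma are $\mathbb E\,\mathcal I(\nu)$ and $\mathbb E\,\mathcal I(\tilde\nu)$.

Let $e,\tilde e$ be conditionally independent copies of $e_t$ given $\mathcal D$. By (7), $\mathbb E(e'\tilde e)^2\le9L^2S$. With Lemma 2, this shows that their Gram matrix, divided by $S$, tends to $sI_2$ in probability. Since $a$ is an independent Gaussian vector, $(a'e,a'\tilde e)/\sqrt S$ converges in law to $\mathcal N(0,sI_2)$.

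For any bounded continuous $\chi$, the mean of $\int\chi\,d\nu$ therefore tends to $\mathbb E\chi(\sqrt s\,G)$, and its variance tends to zero. So $\nu\to\mathcal N(0,s)$ weakly in probability.

The expected relative entropy of $\tilde\nu$ with respect to $\nu$ is at most the information in one row. This is $O(\rho)=o(1)$ by Appendix B. By Pinsker's inequality, $\tilde\nu$ has the same weak limit.

Both laws are log-concave with variance at most $3L\|a\|^2/S$. Their fourth central moments are thus bounded in probability, so the convergence also holds in $W_2$. By Lemma 1(2),
$$\frac{\mathcal I(\nu)-\Psi(\gamma^2s_t)}{b(\gamma)}\to0\quad\text{in probability},$$
and likewise for $\tilde\nu$. These ratios are bounded in $L^2$ by Lemma 1(1). Take expectations and use (5). ∎

### D. Proof of Lemma 4

We have $\mathcal M(k+1,0)=\mathcal M(k,0)+O(\rho)$. Expand $\mathcal M(k+1,0)$ by the chain rule, frame by frame, and row by row within a frame. The term for $y_{t,j}$ is its conditional differential entropy minus the entropy of $w$. It can only decrease when more outputs are conditioned on.

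For a lower bound, condition on the other $k$ rows up to time $t$ and on row $j$ up to time $t-1$. For an upper bound, keep only the outputs of the other $k$ rows up to time $t-1$. By Lemma 3, the term lies between
$$\frac\rho\tau\big(\psi(p_t(k))+o(1)\big)\quad\text{and}\quad\frac\rho\tau\big(\psi(p_{t-1}(k)+1/\tau)+o(1)\big),$$
where $p_0(k)=v$. By concavity and (5), $\psi(p+1/\tau)\le\psi(p)+\psi(1/\tau)=\psi(p)+o(1)$. Sum over $j$ and $t$, and divide by $S$. The shift of the time index costs $O(1/\tau)$. ∎

### E. Proof of Lemma 5

*Side observations alone.* For $h\in[0,L]^T$, let $\Gamma_v(h)=\mathcal M(0,h/\tau)/S$. We claim that

$$\Gamma_v(h)\ge\frac1{2\tau}\sum_t\sqrt{h_t}-C\log L-o(1),\tag{11}$$

and that, for constant $h_t=h\in[1/4,L]$,

$$\Gamma_v(h)\le L\sqrt h/2+C\log L+o(1).\tag{12}$$

By the chain rule, $\Gamma_v-\Gamma_0$ is the information per coordinate about $x_0$. Revealing the increments can only increase it, so
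$$0\le\Gamma_v-\Gamma_0\le\tfrac12\log\Big(1+v\sum_th_t/\tau\Big)\le C\log L.$$
We may therefore choose $v\in[0,L]$ freely.

The scalar KF variances obey $P_0=v$, $P_t^-=P_{t-1}+1/\tau$ and $1/P_t=1/P_t^-+h_t/\tau$. Moreover,
$$2\Gamma_v=\sum_t\log\frac{P_t^-}{P_t}=\sum_t\log\frac{P_{t+1}^-}{P_t}-\log\frac{P_{T+1}^-}{P_1^-}.$$
For $v=1$, all these variances lie in $[(1+2L^2)^{-1},3L]$. The terms of the two sums are then $h_tP_t/\tau$ and $1/(\tau P_t)$, up to $O(\tau^{-2})$. Average the two expressions and use $h_tP_t+1/P_t\ge2\sqrt{h_t}$. This gives (11).

For (12), take the stationary value of $v$, which solves $v(v+1/\tau)=1/h$ and is at most 2. The first sum is then $L\sqrt h+o(1)$.

*Exchanging rows.* Start from $n$ rows and $\lambda=0$. For $k=n,\dots,1$, remove row $k$ and add $h^k/(n\tau)$ to $\lambda$, where $h^k\in[0,L]^T$. Let $s_t^k$ be the value of $s_t$ after the removal and before the addition. It is deterministic, so $h^k$ may be chosen in terms of it.

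By Lemma 3, the removal loses $(\rho/\tau)\sum_t\psi(s_t^k)+o(\rho)$ of information. By F3 and (7), the addition gains $(\rho/\tau)\sum_th_t^ks_t^k/2+O(\rho/n)$. With $\bar h=\frac1n\sum_kh^k$, we get

$$\frac{\mathcal M(n,0)}S=\Gamma_v(\bar h)+\frac1{n\tau}\sum_{k,t}\Big[\psi(s_t^k)-\frac{h_t^ks_t^k}2\Big]+o(1).\tag{13}$$

*Upper bound.* Let $s_*$ be a minimizer in (4). By (5), $1/(2K)\le s_*\le1$. Take every $h_t^k$ equal to $2\psi'(s_*)=1/(4s_*^2)$, which lies in $[1/4,L]$ if $L\ge K^2$. By concavity, each bracket in (13) is at most $\psi(s_*)-1/(8s_*)$. By (12),
$$\frac{\mathcal M(n,0)}S\le L\Big[\frac1{4s_*}+\psi(s_*)-\frac1{8s_*}\Big]+C\log L+o(1)=L\psi(1)+C\log L+o(1).$$

*Lower bound.* Let $\psi^*(h)=\sup_{s\ge0}[\psi(s)-hs/2]$. This function is convex and nonnegative. By (5), $\psi^*(L)\le C/L$ for large $L$.

Take $h_t^k=\min(L,2\psi'(s_t^k))$. If $h_t^k<L$, the bracket in (13) equals $\psi^*(h_t^k)$. Otherwise it is nonnegative, because $\psi(s)\ge s\psi'(s)$. In both cases it is at least $\psi^*(h_t^k)-\psi^*(L)$. Jensen's inequality in $k$ and (11) give
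$$\frac{\mathcal M(n,0)}S\ge\frac1\tau\sum_t\Big[\frac{\sqrt{\bar h_t}}2+\psi^*(\bar h_t)\Big]-C\log L-o(1).$$
For any $h>0$, the choice $s=1/(2\sqrt h)$ shows that
$$\sqrt h/2+\psi^*(h)\ge\psi(s)+1/(8s)\ge\psi(1).$$
This proves the lower bound. ∎

### F. Proof of Theorem 1 and Remark 1

We use the rescaled units, in which $p_*=1$.

*Lower bound.* Take $v=0$. By Lemmas 4 and 5, some $T_1\le T$ has
$$\psi(p_{T_1}(n))\ge\psi(1)-C(\log L)/L-o(1).$$
For large $L$, (6) gives $p_{T_1}(n)\ge1-\varepsilon/2$ eventually.

Reveal $x_{t-T_1}$ to the estimator. Earlier frames are then irrelevant, and the posterior error $e$ of $x_t$ is that of the window problem at time $T_1$. We may assume that $\hat x_t$ is supported on $N$. Let $u$ be a unit vector along the difference between $\hat x_t$ and the posterior mean. Projecting orthogonally to $u$ gives
$$\|x_t-\hat x_t\|^2\ge\|e\|^2-(u'e)^2.$$
By (7), $\mathbb E(u'e)^2\le3L$. Lemma 2 now proves item 1.

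*The pilot.* Let $\eta$ be $x_{t_*}$ minus the output of step 1. That step commutes with shifts of the signal, and with joint rotations of the signal and the pilot rows. So $\eta$ is spherically symmetric, and its law does not depend on the state at the start of the pilot frames. It is independent of the main rows and of later increments and noise. We claim that

$$\Pr(\|\eta\|^2\le R_\beta S)\to1\tag{14}$$

for a constant $R_\beta$ that depends only on $\beta$.

By shift invariance, we may take the true path $X$ on the pilot frames from the window problem with $L=2$ and $v=1$. Let $\pi$ be its prior, and let $\pi_\infty\ge\pi$ be the flat-start prior of step 1. Let $\Lambda(x)$ be the square root of the likelihood ratio of a path $x$ to $X$. By Jensen's inequality and (10), with probability tending to one,

$$\int\Lambda\,d\pi_\infty\ge\int\Lambda\,d\pi=e^{-\imath/2}\,\mathbb E[e^{-\imath/2}|\mathcal D]\ge e^{-(\imath+\mathbb E[\imath|\mathcal D])/2}\ge e^{-CS}.\tag{15}$$

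Put $n_1=\lceil\beta n\rceil$ and $\omega=\lceil2\tau\rceil b(\gamma)$. By (5), $\beta S/C\le n_1\omega\le CS$. Eventually $n_1\ge2S$. Suppose the time averages of $x$ and $X$ are at distance $R\sqrt S$. Averaging over the noise and the rows, and using convexity of $b$, we get
$$\mathbb E[\Lambda(x)|X]\le\Big(\mathbb Ee^{-\lceil2\tau\rceil b(\gamma RG)}\Big)^{n_1}\le\Big(\frac{e^{\omega}}{1+\omega R/2}\Big)^{n_1}\le\Big(\frac C{\beta R}\Big)^{2S}.$$
The second step uses $b(\gamma z)\ge b(\gamma)(|z|-1)$ and $\mathbb Ee^{-u|G|}\le(1-e^{-u})/u\le(1+u/2)^{-1}$. The third uses Bernoulli's inequality with exponent $n_1/(2S)$.

Under $\pi_\infty$, the time average has Lebesgue measure. A ball of radius $R\sqrt S$ has volume at most $(CR)^S$. So the integral of $\Lambda$ over paths with $R>R_0$ has expectation at most $(C/(\beta^2R_0))^S$. Since $\mathbb E[\Lambda(x)|X]\le1$ always, this also shows that the law in step 1 can be normalized.

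By Markov's inequality and (15), for a large enough $R_0=R_0(\beta)$, the sampled path has $R\le R_0$ with probability tending to one. The time average of $X$ is within $2\sqrt S$ of its last value with probability tending to one. This proves (14).

*Achievability.* Take $v=L$ and $k=n-n_1$. Let $T_0\in[1,T]$ minimize $p_{T_0}(k)$. Since $\mathcal M(k,0)\le\mathcal M(n,0)$, Lemmas 4 and 5 give
$$\psi(p_{T_0}(k))\le\frac{\psi(1)+C(\log L)/L}{1-\beta}+o(1).$$
By (5) and (6), we can fix $\beta=\beta(\varepsilon)$ so that, for all large $L$, eventually $p_{T_0}(k)\le1+\varepsilon/2$.

After step 2, the error is $Z=x_{t_*}-\mu=\eta-\sqrt L\,g$, with $g$ standard Gaussian. Put $\tilde Z=\sqrt L\,\|g\|\,Z/\|Z\|$. This vector is spherically symmetric with norm $\sqrt L\|g\|$, so it is exactly $\mathcal N(0,LI_S)$. By (14), with probability tending to one,
$$\|Z-\tilde Z\|=\big|\,\|Z\|-\sqrt L\|g\|\,\big|\le\frac{2|\eta'g|}{\|g\|}+\frac{\|\eta\|^2}{\sqrt L\|g\|}\le2R_\beta\sqrt{S/L}.$$

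If step 3 used $x_{t_*}-\tilde Z$ in place of $\mu$, its error would be exactly that of the window problem at time $T_0$. The Jacobian of its output with respect to $\mu$ is the posterior cross-covariance of $x_t$ and $x_{t_*}$, divided by $L$. By F1, as in (7), this has norm at most 3 for every $\mu$. With Lemma 2, we conclude that, with probability tending to one,
$$\frac{\|x_t-\hat x_t\|}{\sqrt S}\le\sqrt{1+\varepsilon/2}+\frac{6R_\beta}{\sqrt L}+o(1).$$
Taking $L$ large proves item 2.

*Unit norm columns.* Return to the original units. Multiply the columns of $A_N$ by independent variables distributed as $\sqrt{\chi_n^2/n}$. This gives $A_N=\tilde AD$, where $\tilde A$ has i.i.d. $\mathcal N(0,1/n)$ entries and $D$ is diagonal and known. For some $\delta\to0$, $\|D-I_S\|\le\delta$ with probability tending to one.

The walk $D(x_t)_N$ is measured through $\tilde A$ and has increment covariance $qD^2$. For the lower bound, split it into an isotropic walk of variance $(1-\delta)^2q$ and an independent remainder, and reveal the remainder. For achievability, add the measurements of a simulated walk that raises the variance to $(1+\delta)^2q$. Then estimate the sum, subtract the simulated walk, and multiply by $D^{-1}$.

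Changing $q$ by a factor $1+o(1)$ changes the right side of (1) by such a factor. By (5) and (6), the same is true of $p_*$. So both items carry over. ∎

### G. Proof of Corollary 3

A minimizer in (1) is less than $p_*$, and $\rho p_*\to0$ by Corollary 1. So only the behavior of $\Psi$ near zero matters. If $\Psi(v)\sim kv^\alpha$ as $v\to0$, direct minimization gives

$$p_*\sim(1+\alpha)^{1/\alpha}\Big(\frac{q\rho^{1-\alpha}}{8\alpha k}\Big)^{1/(1+\alpha)}.\tag{16}$$

*Item 1.* If $J(w)<\infty$, F2 gives $\alpha=1$ and $k=J(w)/2$. If $J(w)=\infty$, then $\Psi(v)/v\to\infty$, and the bound $\psi(1)\le K/4$ forces $p_*^2/q\to0$.

*Item 2.* Let $f^{\delta}$ be the density of $w+\delta G$. Then
$$\Psi(\delta^2)=\int(f\log f-f^\delta\log f^\delta).$$
Consider a point at distance $u\delta$ from the nearer endpoint. Inside the interval, $f^\delta$ is bounded away from zero and $|f^\delta-f|=O(\delta^2+e^{-u^2/2})$. Outside it, $f^\delta=O(e^{-u^2/2})$. So the points with $u>U$ contribute $O(\delta^2+\delta e^{-U})$ to the integral.

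Near $c$, $f^\delta(c+u\delta)\to f(c)\Phi(-u)$ uniformly for $|u|\le U$. The terms in $\log f(c)$ cancel because $\Phi(u)+\Phi(-u)=1$. This neighborhood therefore contributes
$$-\delta f(c)\int_{-U}^U\Phi\log\Phi+o(\delta).$$
The other endpoint is treated in the same way. Letting $U\to\infty$ gives $\Psi(v)\sim\kappa[f(-c)+f(c)]\sqrt v$. This identifies the slow change condition, and (16) with $\alpha=1/2$ gives the formula. ∎
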